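\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheoremstyle{stmt}{4pt}{4pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{Improvement Preserves Bias:\\
Limits on Repairing Simple Prediction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Mullainathan showed that when one group is disadvantaged, a
simple group-blind rule for ranking applicants has two defects. Some other
rule beats it in both efficiency and equity, and it gives the decision-maker
an incentive to use group membership against the disadvantaged group. We
prove that the two defects can never be repaired together. Measure the
incentive by the total amount by which disadvantaged applicants' scores fall
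when group membership is consulted. Then every improvement of the simple
rule, however complex, retains at least a $1/(1+\sqrt{\kappa})$ fraction of
the incentive, where $\kappa\ge 1$ measures how far group composition is from
being linear in productivity. In the linear case, at least half of the
incentive survives. We construct examples showing that the constant is best
possible for every $\kappa$, and for a natural class of rules we identify the
improvement with the smallest incentive exactly. As a consequence, every way
of withholding information from a decision-maker who sees group membership is
less equitable than full disclosure at some admission rate. Finally, we show
that the likelihood-ratio condition defining disadvantage is necessary for
this impossibility and for both of the original theorems in their general
form, answering a question of Kleinberg and Mullainathan.
\end{abstract}

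\section{Introduction}

Employers, lenders and colleges often rank applicants by a simplified
prediction of performance, such as one that reads only a few features.
Kleinberg and Mullainathan \cite{KM} studied what this does to a
disadvantaged group. In their model a prediction function divides the
applicants into cells, scores each cell by its average productivity, and
admits from the top. They found two problems with any simple function that
ignores group membership.
\begin{itemize}
\item \emph{It can be improved.} Another function is at least as efficient
and at least as equitable at every admission rate, and strictly better in
both respects at some rate.
\item \emph{It turns disadvantage into bias.} A decision-maker who cares only
about efficiency gains by consulting group membership, and the disadvantaged
group loses when this happens.
\end{itemize}

Each problem has a remedy. The first is solved by adopting the improved
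function. The second is solved by ranking on true productivity, to which
group membership adds nothing, although this may reduce equity. One would
hope to strengthen the first theorem so that it solves both, by choosing an
improvement that leaves no reason to consult group membership. This matters
for the force of the theorem. Otherwise the equity of the improved function
lasts only until someone re-reads its scores with the applicant's group in
view.

\xhdr{The present work: The two repairs are incompatible}
We show that this strengthening fails in every instance of the model and for
every non-trivial group-blind function. The improving function may be
randomized, may use group membership, and may have any number of cells. It
will still create an incentive to discriminate.

\xhdr{The present work: Summary of results}
We measure the incentive by the \emph{markdown}, the total fall in the scores
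of disadvantaged applicants when each cell is re-scored separately for the
two groups. Our first result is a lower bound. Any function that is at least
as equitable as a group-blind function $g$ at all admission rates has at
least
\[
\frac{1}{1+\sqrt{\kappa}}
\]
times the markdown of $g$. Here $\kappa$ is the ratio of the largest to the
smallest slope of the curve relating productivity to group composition. The
bound does not otherwise depend on the number of features, the sizes of the
groups, or the severity of the disadvantage.

Our second result shows that this constant is exact, even when $g$ omits just
one Boolean variable. To prove it, we find the improvement of least markdown
whenever the disadvantaged share of the cells of $g$ increases down the
ranking. That improvement keeps the group composition of $g$ at every rank,
and so gains no equity at all.

The inequality behind the lower bound also applies to policies that hide
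information from employers, such as those studied by Agan and Starr
\cite{AS}. If the employer sees group membership and ranks by expected
productivity, then any policy that leaves some uncertainty about productivity
admits fewer disadvantaged applicants than full disclosure at some admission
rate. We also show that the disadvantage condition of \cite{KM} cannot be
weakened. Lastly, the improvement of a deterministic group-blind function can
always be made deterministic, but cannot in general be made simple or
group-blind.

\xhdr{Scope of the results}
We keep two features of the original model, and our proofs use both. Scores
are truthful averages, so we do not restrict a decision-maker who predicts
accurately and then applies an explicit preference for the disadvantaged
group. Functions are also compared at all admission rates, and we make no
claim about a single rate fixed in advance. The sharp constant concerns the
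markdown. Our bound on the efficiency gained by discriminating is quadratic
in the markdown, and we do not claim that it is sharp.

\section{An Informal Overview of the Argument}

The two groups differ in average productivity. If a score leaves no reason to
consult group membership, it is correct on average within each group, so the
gap in average scores equals the true gap. More generally, the markdown is
proportional to the part of the true gap that the scores fail to show.

A large gap in average scores requires scores that are widely spread, and
ranks that are strongly associated with group membership. Truthfulness limits
the spread, since averages vary no more than the values being averaged. The
requirement to match the equity of $g$ limits the association. Under the
disadvantage condition, the true ranking already separates the groups as much
as any group-blind ranking can, and $g$ separates them strictly less. An
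improvement of $g$ therefore has no more spread than the truth and strictly
less association, so it cannot show the whole gap.

This also suggests the constant. The function $g$ falls short of the true gap
both because its scores are compressed and because its ranking mixes the
groups. An improvement can recover the first loss but not the second. The
proof makes this precise using a pair of conjugate convex functions, and in
the linear case it assigns half of the markdown to each loss.

\section{A Model of Improvement and Bias}

\subsection{Applicants and Approximators}

We use the general model of \cite{KM}. There are feature vectors
$x_1,\dots,x_n$, with $n\ge2$, and two groups $A$ and $D$. Each \emph{row}
$(x_i,\gamma)$, for $\gamma\in\{A,D\}$, has measure $\mu(x_i,\gamma)>0$, and
the total measure is $1$. Productivity depends only on the feature vector. We
write $y_i=f(x_i)$, assume $y_1<\dots<y_n$, and set $R=y_n-y_1$. Let
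\[
w_i=\mu(x_i,A)+\mu(x_i,D),\qquad p_i=\mu(x_i,A)/w_i .
\]
We regard $f$, $p$ and the indicators $\one_A,\one_D$ as random variables
describing a random applicant. Outside Section~\ref{sec:disad} we always
assume the following.

\begin{stmt}\label{disad}
\emph{(Disadvantage condition.)} $p_1<p_2<\dots<p_n$.
\end{stmt}

This is the likelihood-ratio condition of \cite{KM}. The \emph{distortion}
$\kappa$ of the instance is the ratio of the largest to the smallest of the
slopes $(y_{i+1}-y_i)/(p_{i+1}-p_i)$. An instance is \emph{generic} if two
distinct non-empty sets of rows have the same average productivity only when
both lie in $\{(x,A),(x,D)\}$ for a single $x$. Our lower bounds do not need
genericity.

\xhdr{Approximators}
A \emph{cell} $C$ contains some part of the measure of each row, with total
$\mu(C)>0$. Its \emph{value} $\theta(C)$ is its average productivity, and
$\alpha(C)$ is the fraction of it that belongs to $A$. An \emph{approximator}
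is a finite list of cells that partition the population, in non-increasing
order of value. We put no bound on the number of cells. An approximator is
\emph{discrete} if it divides no row between cells.

A cell is \emph{trivial} if it involves only one feature vector, and
\emph{pure} if it involves only one group. It is \emph{blind} if, for each
$x$, it contains the same fraction of row $(x,A)$ as of row $(x,D)$. An
approximator is trivial, or blind, if all of its cells are. The discrete
blind approximators are called \emph{group-agnostic} in \cite{KM}. The
\emph{true ranking} $g^\circ$ has one cell for each feature vector.

When feature vectors are Boolean strings, a non-trivial discrete approximator
is \emph{simple} if each cell is defined by fixing some coordinates, possibly
including the group. More generally, a non-trivial discrete approximator is
\emph{graded} if in each cell the set of feature vectors from one group
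contains the set from the other. Simple approximators are graded, as are
non-trivial group-agnostic ones.

\xhdr{Efficiency and equity}
Lay the cells of $h$ along $[0,1]$ in order, each on an interval whose length
is its measure. Let $v_h(r)$ and $a_h(r)$ be the values of $\theta$ and
$\alpha$ for the cell at position $r$, and set
\[
V_h(r)=\int_0^r v_h,\qquad W_h(r)=\int_0^r(1-a_h).
\]
These are the total productivity and the measure of $D$-applicants admitted
at rate $r$. Dividing by $r$ gives the \emph{efficiency} and \emph{equity} of
\cite{KM}. The function $V_h$ is concave, $V_h\le V_{g^\circ}$, and the values
of $V_h$ and $W_h$ at $0$ and $1$ do not depend on $h$. Integrals without
limits are over $[0,1]$.

We say that $h$ \emph{weakly improves} $g$ if $V_h\ge V_g$ and $W_h\ge W_g$
everywhere. It \emph{strictly improves} $g$ if, in addition, both
inequalities are strict at some common rate. An approximator with no strict
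improvement is \emph{maximal}.

\subsection{The Incentive to Use Group Membership}

Let $\theta_A(C)$ and $\theta_D(C)$ be the average productivities of the two
groups within $C$, and put
\[
b(C)=\Cov(f,\one_A\mid C)
=\alpha(C)\bigl(1-\alpha(C)\bigr)\bigl(\theta_A(C)-\theta_D(C)\bigr),
\]
with $b(C)=0$ for a pure cell. To form $\chi(h)$, replace each cell having
$b(C)\neq0$ by its $A$-part and its $D$-part, and sort the list by value,
keeping tied cells in their existing order. For group-agnostic approximators
in generic instances, this is the operation $\chi$ of \cite{KM}. We say that
$h$ \emph{turns disadvantage into bias} if $V_{\chi(h)}\ge V_h$ and
$W_{\chi(h)}\le W_h$, each strictly at some rate. The two original theorems
are as follows.

\begin{stmt}\label{km}
\emph{(Kleinberg and Mullainathan \cite{KM}.)} In a generic instance
satisfying \rf{disad}, every graded approximator has a strict improvement,
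and every non-trivial group-agnostic approximator turns disadvantage into
bias.
\end{stmt}

Call $h$ \emph{stable} if $b(C)=0$ for all its cells. These are exactly the
approximators for which splitting by group gains no efficiency, and $\chi(h)$
is always stable. The \emph{markdown} of $h$ is
\begin{equation}\label{eq:M}
M(h)=\sum_C\mu(C)\,b(C)=E[fp]-\int v_h a_h ,
\end{equation}
where we have used $E[f\one_A]=E[fp]$. In a cell containing both groups,
$b(C)=(1-\alpha(C))(\theta(C)-\theta_D(C))$. So $M(h)$ is the net amount of
score that group $D$ loses in passing from $h$ to $\chi(h)$. A stable
approximator has markdown zero.

\subsection{Main Results}

\xhdr{First Result: Improvements Inherit the Incentive}
The lower bound needs only the equity half of the definition of improvement.

\begin{stmt}\label{lower}
Let $g$ be a non-trivial blind approximator, and let $h$ be any approximator
with $W_h\ge W_g$. Then
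\[
M(h)\ \ge\ \frac{M(g)}{1+\sqrt\kappa}\ >\ 0 .
\]
In particular, no weak improvement of $g$ is stable.
\end{stmt}

The next statement describes the effect on admissions.

\begin{stmt}\label{conseq}
Let $g$ be a non-trivial blind approximator.
\begin{itemize}
\item[(i)] For every stable $h$ there is a rate $r$ with
$W_h(r)\le W_g(r)-M(g)/\bigl((1+\sqrt\kappa)R\bigr)$.
\item[(ii)] For every non-trivial stable $h$ there is a rate $r$ with
$W_h(r)<W_{g^\circ}(r)$.
\item[(iii)] If $h$ weakly improves $g$, then $V_{\chi(h)}\ge V_h$, with a
difference of at least $2M(h)^2/R>0$ at some rate. If $h$ is also maximal,
then $h$ turns disadvantage into bias.
\end{itemize}
\end{stmt}

Suppose a decision-maker observes each applicant's group together with an
arbitrary finite signal, and ranks by conditional expected productivity. The
result is a stable approximator, however ties are ordered. Part (ii) is
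therefore the claim about withholding information made in the introduction.

\xhdr{Second Result: The Bound Is Best Possible}
Call a blind approximator $g$ \emph{aligned} if $a_g$ is non-increasing. This
holds automatically when $\kappa=1$. It also holds when $g$ is a
\emph{banding}, meaning that it is group-agnostic and each cell consists of
consecutive feature vectors. Let $g^\sharp$ be the rule that admits the same
measure from each group as $g$ at every rate, but takes the members of each
group in decreasing order of productivity.

\begin{stmt}\label{exact}
Let $g$ be non-trivial, blind and aligned. Then $g^\sharp$ is an approximator
that weakly improves $g$, and every approximator $h$ with $W_h\ge W_g$
satisfies
\[
M(h)\ge M(g^\sharp)\qquad\text{and}\qquad V_h\le V_{g^\sharp}.
\]
The infimum of $M(h)$ over strict improvements of $g$ is $M(g^\sharp)$. If $g$
is a banding, then $M(g^\sharp)=M(g)$.
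\end{stmt}

So no improvement of a banding reduces the markdown at all. For other simple
functions, the reduction can be as large as \rf{lower} allows.

\begin{stmt}\label{tight}
For every $K\ge1$ and $\varepsilon>0$ there is a generic Boolean instance
satisfying \rf{disad}, with distortion at most $K$, that has the following
property. The simple approximator $g$ that ignores the group and one other
variable has a strict improvement $h$ with
\[
M(h)\le\Bigl(\frac1{1+\sqrt K}+\varepsilon\Bigr)M(g).
\]
\end{stmt}

\section{An Example}

Consider twenty applicants described by two Boolean variables.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
features & $f$ & number in $A$ & number in $D$\\\hline
$(1,1)$ & 4 & 4 & 1\\
$(1,0)$ & 3 & 3 & 2\\
$(0,1)$ & 2 & 2 & 3\\
$(0,0)$ & 1 & 1 & 4\\\hline
\end{tabular}
\end{center}
Here $p=f/5$, so $\kappa=1$. Let $g$ read only the second variable. Its two
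cells have ten applicants each, values $3$ and $2$, and four and six members
of $D$ respectively. In each cell the members of $D$ have total score $12$ and
total productivity $10$. Hence $20M(g)=4$.

The true ranking has no markdown, but its top ten include only three members
of $D$, so it does not improve $g$. Following \cite{KM}, we can obtain a
strict improvement by putting the best $D$-applicant in a separate cell. The
rest of the top cell then has value $26/9$, and contains three members of $D$
of productivity $2$. This improvement \emph{raises} $20M$, to $8/3+2=14/3$.

Other improvements lower it. Write $A_j$ or $D_j$ for an applicant of
productivity $j$, and take the cells
\[
\{A_4,D_4\},\ \{A_4,A_4,D_3\},\ \{A_4,A_3,A_3,D_3,D_2\},\
\{A_3,A_2,D_2,D_2,D_1\},\ \{A_2,D_1,D_1\},\ \{A_1,D_1\}.
\]
This list strictly improves $g$ and has $20M=10/3$. The infimum given by
\rf{exact} is $16/5$, and the general lower bound \rf{lower} is $2$.

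\section{Proof of First Result: Improvements Inherit the Incentive}

\subsection{Two Preliminary Facts}

The first fact is summation by parts.

\begin{stmt}\label{parts}
Let $u$ be a step function on $[0,1]$ with successive values $u_1,\dots,u_d$
and breakpoints $r_1<\dots<r_{d-1}$. Let $Z$ be continuous and piecewise
linear, with $Z(0)=Z(1)=0$. Then
\[
\int uZ'=\sum_{j<d}(u_j-u_{j+1})Z(r_j).
\]
In particular, the integral is non-negative if $u$ is non-increasing and
$Z\ge0$.
\end{stmt}

The curves $V$ and $W$ make sense for any list of cells, sorted or not. Their
slopes on a cell are $\theta$ and $1-\alpha$, which gives the following rules.
These are the moves used in the proofs of \cite{KM}.

\begin{stmt}\label{moves}
Suppose a cell is replaced by two consecutive parts. On the interior of its
interval, $V$ strictly rises if the first part has the larger $\theta$. The
curve $W$ strictly rises there if the first part has the smaller $\alpha$, and
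strictly falls if it has the larger $\alpha$. When two adjacent cells are
exchanged, the same rules hold with weak inequalities, applied to the cell
that now comes first. Both curves are unchanged elsewhere.
\end{stmt}

\subsection{An Inequality Linking Markdown and Equity}

By \rf{disad}, there is an increasing bijection
$\varphi:[p_1,p_n]\to[y_1,y_n]$ that has $\varphi(p_i)=y_i$ and is linear
between these points. Define
\[
\Phi(s)=\int_{p_1}^s\varphi,\qquad
\Psi(t)=\max_{s\in[p_1,p_n]}\bigl(ts-\Phi(s)\bigr)
\quad\text{for }t\in[y_1,y_n].
\]
Both functions are strictly convex, since $\Phi'=\varphi$ and
$\Psi'=\varphi^{-1}$. They satisfy the Fenchel--Young inequality
\begin{equation}\label{eq:young}
ts\le\Psi(t)+\Phi(s),\qquad\text{with equality when }t=\varphi(s).
\end{equation}

In a blind cell, an applicant with feature vector $x_i$ belongs to $A$ with
probability $p_i$. Hence
\begin{equation}\label{eq:blind}
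\alpha(C)=E[p\mid C]\in[p_1,p_n],\qquad b(C)=\Cov(f,p\mid C).
\end{equation}
For an arbitrary approximator $h$ and a blind approximator $g$, put
\[
L(h)=E[\Psi(f)]-\int\Psi(v_h),\qquad J(g)=E[\Phi(p)]-\int\Phi(a_g).
\]
Jensen's inequality, applied within each cell, shows that both quantities are
non-negative. It also shows that $L(h)>0$ if $h$ is non-trivial.

\begin{stmt}\label{key}
Let $g$ be blind. Let $h$ be any approximator, with cell values
$\theta_1\ge\dots\ge\theta_d$ and breakpoints $r_1<\dots<r_{d-1}$. Then
\[
M(h)\ \ge\ J(g)+L(h)+\sum_{j<d}(\theta_j-\theta_{j+1})
\bigl(W_h(r_j)-W_g(r_j)\bigr).
\]
\end{stmt}

\begin{proof}
We pair the score that $h$ assigns at each rank with the group composition
that $g$ has at the same rank. Since $f=\varphi(p)$, the equality case of
\eqref{eq:young} gives $E[fp]=E[\Psi(f)]+E[\Phi(p)]$. The inequality then gives
\[
\int v_ha_g\le\int\Psi(v_h)+\int\Phi(a_g)=E[fp]-L(h)-J(g).
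\]
Substituting in \eqref{eq:M},
\[
M(h)\ge J(g)+L(h)+\int v_h(a_g-a_h).
\]
Now $a_g-a_h=(W_h-W_g)'$, so \rf{parts} turns the last integral into the
stated sum.
\end{proof}

It remains to compare $J(g)$ with the markdown of $g$.

\begin{stmt}\label{ratio}
If $g$ is blind, then $J(g)\ge M(g)/(1+\sqrt\kappa)$. If $g$ is also
non-trivial, then $M(g)>0$.
\end{stmt}

\begin{proof}
Let $c=1/(1+\sqrt\kappa)$, so that $(1-c)^2=\kappa c^2$. The slopes of
$\varphi$ lie in $[\lambda,\kappa\lambda]$ for some $\lambda>0$. For distinct
$s,m\in[p_1,p_n]$, Taylor's formula gives
\begin{multline*}
\Phi(s)-\Phi(m)-\varphi(m)(s-m)-c\,\bigl(\varphi(s)-\varphi(m)\bigr)(s-m)\\
=(s-m)^2\int_0^1(1-t-c)\,\varphi'\bigl(m+t(s-m)\bigr)\,dt .
\end{multline*}
Use $\varphi'\ge\lambda$ for $t<1-c$ and $\varphi'\le\kappa\lambda$ for
$t>1-c$. The integral is then at least
$\lambda(1-c)^2/2-\kappa\lambda c^2/2=0$. So the left side is non-negative, as
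it also is when $s=m$.

Fix a cell $C$, set $m=\alpha(C)$ and $s=p$, and average over $C$. By
\eqref{eq:blind}, $p-m$ has mean zero on $C$, so
\[
E[\Phi(p)\mid C]-\Phi(\alpha(C))\ \ge\ c\,\Cov(f,p\mid C)=c\,b(C).
\]
Multiplying by $\mu(C)$ and summing proves the first claim. Since $f$ is a
strictly increasing function of $p$, the covariance is non-negative on every
cell and positive on a non-trivial one. This proves the second claim.
\end{proof}

The proof uses only the slopes of $\varphi$ over the range spanned by each
cell. We may therefore replace $\kappa$ by the largest distortion over any one
of these ranges. For example, suppose the log-odds of belonging to $A$ are an
affine function of $f$, and vary by at most $\Delta$ within each cell of $g$.
The logarithm of the derivative of the logistic function is $1$-Lipschitz, so
we obtain the constant $1/(1+e^{\Delta/2})$.

\subsection{Proof}

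\begin{proof}[Proof of \rf{lower}]
When $W_h\ge W_g$, the sum in \rf{key} is non-negative. Thus $M(h)\ge J(g)$,
and \rf{ratio} completes the proof.
\end{proof}

\begin{proof}[Proof of \rf{conseq}]
If $h$ is stable, then $M(h)=0$, so the sum in \rf{key} is at most
$-J(g)-L(h)$. Its coefficients are non-negative and total at most $R$.
Whenever $J(g)+L(h)>0$, some $j$ therefore has
\[
W_h(r_j)-W_g(r_j)\le-\bigl(J(g)+L(h)\bigr)/R .
\]
Together with \rf{ratio}, this gives (i). The same argument with $g^\circ$ in
place of $g$ gives (ii), since there $L(h)>0$.

For (iii), form $\chi(h)$ by splitting cells in place, with the part of
higher value first, and then exchanging adjacent cells whose values are
strictly out of order. By \rf{moves}, $V_{\chi(h)}\ge V_h$. Splitting $C$
increases $\int v^2$ by
\[
\frac{\mu(C)\,b(C)^2}{\alpha(C)(1-\alpha(C))}\ge4\mu(C)\,b(C)^2,
\]
and exchanges leave $\int v^2$ unchanged. By Cauchy--Schwarz and \rf{parts},
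\[
4M(h)^2\le\int\bigl(v_{\chi(h)}+v_h\bigr)\bigl(V_{\chi(h)}-V_h\bigr)'
\le 2R\,\max_r\bigl(V_{\chi(h)}(r)-V_h(r)\bigr).
\]
Here $M(h)>0$ by \rf{lower}.

Now let $h$ be maximal. If some cell had $b(C)<0$, we could split it with the
$D$-part first, which strictly raises both curves on its interval. Moving the
$D$-part forward and the $A$-part back to their sorted positions would weakly
raise both curves again, contradicting maximality. So $b(C)\ge0$ for every
cell, and $b(C)>0$ for some cell. Each split made in forming $\chi(h)$ thus
puts the $A$-part first and strictly lowers $W$ on an interval. A pair of
cells can then be out of order only if the later one is a new $A$-part or the
earlier one is a new $D$-part. In either case, exchanging them weakly lowers
$W$. Hence $h$ turns disadvantage into bias.
\end{proof}

\section{Proof of Second Result: The Bound Is Best Possible}

\subsection{The Improvement of Least Markdown}

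Sort group $A$ in decreasing order of productivity. Let $Q_A(s)$ be the
productivity at position $s$, where positions run from $0$ to the measure of
$A$, and let $U_A(s)=\int_0^sQ_A$. Define $Q_D$ and $U_D$ in the same way.

Divide $[0,1]$ into finitely many intervals on which $a_g(r)$,
$Q_A(r-W_g(r))$ and $Q_D(W_g(r))$ are all constant. The rule $g^\sharp$ has one
cell for each interval. As $r$ ranges over the interval, this cell takes the
$A$-applicants at positions $r-W_g(r)$ and the $D$-applicants at positions
$W_g(r)$. Thus $W_{g^\sharp}=W_g$, and
\begin{align}
v_{g^\sharp}(r)&=a_g(r)\,Q_A(r-W_g(r))+(1-a_g(r))\,Q_D(W_g(r)),
\label{eq:sharp}\\
V_{g^\sharp}(r)&=U_A(r-W_g(r))+U_D(W_g(r)).\notag
\end{align}

\begin{proof}[Proof of \rf{exact}]
We first check that the cells of $g^\sharp$ are sorted. Because $g$ is blind,
the measure of $A$-applicants it admits is the integral of $p$ over the
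admitted set. Among sets of measure $r$, this integral is maximized by the set
that $g^\circ$ admits. Hence $W_g\ge W_{g^\circ}$. Away from finitely many
points, it follows that
\[
Q_A(r-W_g(r))\ge Q_A(r-W_{g^\circ}(r))=v_{g^\circ}(r)
=Q_D(W_{g^\circ}(r))\ge Q_D(W_g(r)).
\]
So \eqref{eq:sharp} is an average of two non-increasing functions, with a
non-increasing weight on the larger. It is therefore non-increasing, and
$g^\sharp$ is an approximator.

Next suppose $W_h\ge W_g$, and fix $r$. The greatest total productivity of a
set of measure $r$ that contains measure $t$ of group $D$ is
$U_A(r-t)+U_D(t)$. This is concave in $t$ and is maximized at
$t=W_{g^\circ}(r)$. Since $W_h(r)\ge W_g(r)\ge W_{g^\circ}(r)$, we get
$V_h(r)\le V_{g^\sharp}(r)$. Taking $h=g$ shows that $g^\sharp$ weakly improves
$g$. Moreover,
\begin{equation}\label{eq:diff}
M(h)-M(g^\sharp)=\int a_g\,(V_{g^\sharp}-V_h)'+\int v_h\,(W_h-W_g)' ,
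\end{equation}
and both terms are non-negative by \rf{parts}. If $g$ is a banding, then
$V_g=V_{g^\sharp}=V_{g^\circ}$ at the breakpoints of $g$, so \eqref{eq:diff}
vanishes for $h=g$.

It remains to approach $M(g^\sharp)$ by strict improvements. An approximator
can be described by the step function that gives, at each rank $r$, the
distribution of rows in the cell at $r$. The only constraints on this function
are that it integrates to $\mu$ and that its mean productivity is
non-increasing. Convex combinations preserve both constraints, and they act
linearly on $v$, $a$, $V$ and $W$. Let $h_1$ be a strict improvement of $g$.
One exists by \rf{onerow} below, whose proof does not use this section. For
$0<\eta<1$, the combination $(1-\eta)g^\sharp+\eta h_1$ strictly improves $g$.
By \eqref{eq:M}, its markdown tends to $M(g^\sharp)$ as $\eta\to0$.
\end{proof}

\subsection{Instances with Slight Disadvantage}

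The optimum takes a convenient form when the two groups are nearly alike. Fix
the numbers $w_i$ and $y_i$, fix $q_1<\dots<q_n$, and let
$p_i=\frac14+\delta q_i$ for small $\delta>0$. Fix a group-agnostic $g$, whose
ordering of cells does not depend on $\delta$. Let $z(r)$ be the average of $q$
in the cell of $g$ at rank $r$, and suppose $z$ is non-increasing. Then
$a_g=\frac14+\delta z$, so $g$ is aligned.

Since $\int v_{g^\sharp}=E[f]$, equation \eqref{eq:M} gives
$M(g^\sharp)/\delta=E[fq]-\int v_{g^\sharp}z$. As $\delta\to0$, the distribution
of productivity in each group tends to that of the population, and
$W_g(r)\to\frac34r$. So by \eqref{eq:sharp}, $v_{g^\sharp}\to v_{g^\circ}$ away
from finitely many points. Bounded convergence yields
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\frac{M(g^\sharp)}{\delta}=E[fq]-\int v_{g^\circ}z,
\qquad\text{while}\qquad
\frac{M(g)}{\delta}=\sum_C\mu(C)\Cov(f,q\mid C).
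\end{equation}

The constant $\frac12$ already appears in a familiar setting. Let $q=f$ be the
sum of $k$ independent uniform signs divided by $\sqrt k$, perturbed by $o(1)$
to make its values distinct. Let $g$ read $\lfloor\rho^2k\rfloor$ of the signs,
where $0<\rho<1$. By the central limit theorem and convergence of second
moments, $v_{g^\circ}$ tends in $L^2$ to the decreasing standard normal
quantile function, and $z=v_g$ tends to $\rho$ times that function. The ratio
of the two expressions in \eqref{eq:limit} therefore tends to
$(1-\rho)/(1-\rho^2)=1/(1+\rho)$.

\subsection{The Construction}

For general distortion we use a single wide cell on which \rf{ratio} is
tight. We surround it with many narrow cells, so that \eqref{eq:young} is
nearly tight at every rank.

\begin{proof}[Proof of \rf{tight}]
Let $c=1/(1+\sqrt K)$. Let $F$ be the continuous odd function on $[-1,1]$ with
slope $1$ on $[0,1-c]$ and slope $K$ on $[1-c,1]$, and let $H(s)=\int_0^sF$.
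Then $H$ is even, $F(1)\ge1$, and
\[
H(1)-cF(1)=\int_0^1(1-t-c)F'(t)\,dt=\tfrac12(1-c)^2-\tfrac12Kc^2=0 .
\]
Take $n=2^k$ with $k\ge3$, and set
\[
q_1=-1,\qquad q_i=\frac{2i+1-n}{n}\quad(1<i<n),\qquad q_n=1 .
\]
Let $w_i=1/n$, $y_i=F(q_i)$ and $p_i=\frac14+\delta q_i$. Condition \rf{disad}
holds, and the distortion is at most $K$. Let $g$ be the group-agnostic
approximator whose cells are the pairs
\[
\{x_1,x_n\},\ \{x_2,x_3\},\ \{x_4,x_5\},\ \dots,\ \{x_{n-2},x_{n-1}\}.
\]
Label the feature vectors by $\{0,1\}^k$ so that the members of each pair
differ only in the last coordinate. Then $g$ ignores exactly that variable and
the group.

On $\{x_1,x_n\}$ both $f$ and $q$ have average zero. In each other pair the two
values of $q$ have the same sign, because $4$ divides $n$. Ordering the cells
by average $f$ is thus the same as ordering them by average $q$, and neither
order has ties. So $g$ is aligned and \eqref{eq:limit} applies. The cell
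$\{x_1,x_n\}$ alone shows that
\begin{equation}\label{eq:Mg}
M(g)/\delta\ge 2F(1)/n .
\end{equation}

List the cell averages of $q$, each twice, as $z_1\le\dots\le z_n$. The pair
$\{x_{2j},x_{2j+1}\}$ has average $(4j+2-n)/n$. This number occupies positions
$2j-1,2j$ of the list if it is negative, and positions $2j+1,2j+2$ if it is
positive. Zero occupies positions $n/2-1$ and $n/2$. In all cases
$|q_i-z_i|\le6/n$. Since $H'=F$ is $K$-Lipschitz,
\[
F(q_i)(q_i-z_i)\le H(q_i)-H(z_i)+18K/n^2 .
\]
Now evaluate $\sum_iH(q_i)-\sum_iH(z_i)$ cell by cell. The wide cell
contributes $2H(1)$. Each of the fewer than $n/2$ other cells contributes
$H(m+\frac1n)+H(m-\frac1n)-2H(m)\le K/n^2$, where $m$ is its average of $q$.
Therefore
\[
\lim_{\delta\to0}\frac{M(g^\sharp)}{\delta}
=\frac1n\sum_iF(q_i)(q_i-z_i)\le\frac1n\Bigl(2H(1)+\frac{19K}{n}\Bigr).
\]
With \eqref{eq:Mg} and $H(1)=cF(1)$, this gives
$\lim_{\delta\to0}M(g^\sharp)/M(g)\le c+10K/n$. Choose $n$ large and then
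$\delta$ small, so that $M(g^\sharp)<(c+\varepsilon)M(g)$.

To make the instance generic, perturb the weights $w_i$ and leave the $y_i$
and $p_i$ fixed. A small perturbation keeps $g$ aligned, and by \eqref{eq:M}
and \eqref{eq:sharp} it changes both markdowns continuously. We check that
almost every perturbation is generic. Represent a set of rows by the vector
$s$ in which $s_i\in\{0,p_i,1-p_i,1\}$ is the fraction of feature vector $x_i$
that the set contains. Two non-empty sets, with vectors $s$ and $t$, have equal
averages exactly when
\[
\sum_{i<j}w_iw_j(s_it_j-s_jt_i)(y_i-y_j)=0 .
\]
This homogeneous polynomial in $w$ vanishes identically only if $s$ and $t$ are
proportional. If the sets are distinct, the common ratio $s_i/t_i$ on their
support is not $1$. So it is $p_i$, $1-p_i$, $p_i/(1-p_i)$, or the reciprocal
of one of these. Near $p_i=\frac14$, these six functions are injective and have
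disjoint ranges. As the $p_i$ are distinct, the support must be a single
index, which is the case that genericity permits.

Fix a small generic perturbation. We still have
$M(g^\sharp)<(c+\varepsilon)M(g)$, and \rf{exact} supplies the required strict
improvement.
\end{proof}

\section{The Necessity of the Disadvantage Condition}\label{sec:disad}

Kleinberg and Mullainathan showed that a difference in group means is not
enough for \rf{km}, and asked for the weakest condition that is
\cite[Section~7]{KM}. The answer is their own condition, and it marks the
boundary of our impossibility as well.

\begin{stmt}\label{iff}
For a generic instance, the following are equivalent.
\begin{itemize}
\item[(a)] The disadvantage condition \rf{disad} holds.
\item[(b)] Every graded approximator has a strict improvement.
\item[(c)] Every non-trivial group-agnostic approximator turns disadvantage
into bias.
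\item[(d)] No non-trivial group-agnostic approximator has a stable strict
improvement.
\end{itemize}
\end{stmt}

\begin{proof}
Condition (a) implies (b) and (c) by \rf{km}, and it implies (d) by
\rf{lower}. Suppose (a) fails, so that $p_i\ge p_{i+1}$ for some $i$. Equality
would give the $A$-rows and the $D$-rows of $\{x_i,x_{i+1}\}$ the same average,
so genericity forces $p_i>p_{i+1}$.

Let $g$ be obtained from $g^\circ$ by merging $x_i$ and $x_{i+1}$ into one cell
$C$, which occupies an interval $[r',r'']$. Then
$y_{i+1}>\theta_D(C)>\theta_A(C)>y_i$. So $\chi(g)$ replaces $C$ in place by its
$D$-part followed by its $A$-part. By \rf{moves}, the stable approximator
$\chi(g)$ strictly improves $g$. Thus (c) and (d) fail.

The approximator $\chi(g)$ is graded, and we claim it is maximal. Let $h$
weakly improve it. Outside $(r',r'')$ we have $V_{\chi(g)}=V_{g^\circ}$, so $h$
can gain efficiency only inside this interval. At each of the rates $r'$ and
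$r''$ there is a unique admitted set of maximum productivity, and $h$ must
admit it. Hence $W_h=W_{\chi(g)}$ at both endpoints. Between them, $W_h$ has
slopes in $[0,1]$, while $W_{\chi(g)}$ has slope $1$ and then slope $0$. So
$W_h\le W_{\chi(g)}$ on $[r',r'']$, and the improvement is not strict. Thus (b)
fails.
\end{proof}

\section{Further Direction: Restricting the Form of the Improvement}

Besides stability, one might ask that the improvement use no lottery, that it
ignore group membership, or that it be simple itself. For general graded
approximators a lottery is sometimes unavoidable \cite[Section~5.4]{KM}. For
group-agnostic ones it is never needed, and moving one whole row suffices.

\begin{stmt}\label{onerow}
Every non-trivial blind approximator $g$ can be strictly improved by taking
one cell's entire share of one row, making it a new cell, and sorting. In
particular, if $g$ is group-agnostic, it has a discrete strict improvement.
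\end{stmt}

\begin{proof}
Say that a cell \emph{can sink} if no later cell has larger $\alpha$, and
\emph{can rise} if no earlier cell has smaller $\alpha$. We claim that some
non-trivial cell can sink or rise. Suppose not, and start at any non-trivial
cell. Move repeatedly to a later cell with strictly larger $\alpha$, until a
trivial cell $T$ is reached. From the same start, move repeatedly to an earlier
cell with strictly smaller $\alpha$, until a trivial cell $T'$ is reached. Then
$\theta(T')\ge\theta(T)$ and $\alpha(T')<\alpha(T)$. But a trivial blind cell has
$(\theta,\alpha)=(y_i,p_i)$ for some $i$, so this contradicts \rf{disad}.

Suppose the non-trivial cell $C$ can sink. Let $x$ be its most productive
feature vector, let $N$ be its share of $(x,D)$, and let $C'$ be the rest. Then
\[
\theta(N)>\theta(C)>\theta(C'),\qquad 0=\alpha(N)<\alpha(C)<\alpha(C').
\]
Replacing $C$ by $N,C'$ strictly raises both curves on the interior of its
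interval. To sort, move $N$ forward past cells of lower value, and move $C'$
back past cells of higher value. Each cell that $C'$ passes has
$\alpha\le\alpha(C)<\alpha(C')$. By \rf{moves}, every exchange weakly raises both
curves.

If instead $C$ can rise, let $x$ be its least productive feature vector, let
$N$ be its share of $(x,A)$, and replace $C$ by the rest $C'$ followed by $N$.
Now $\theta(C')>\theta(C)>\theta(N)$ and $\alpha(C')<\alpha(C)<\alpha(N)=1$. Each
cell that $C'$ passes in moving forward has $\alpha\ge\alpha(C)$, so the same
reasoning applies.
\end{proof}

The other two requests cannot be met in any instance of distortion $1$.

\begin{stmt}\label{nosimple}
Suppose $\kappa=1$ and $g$ is blind. If $h$ weakly improves $g$ and each cell
of $h$ is blind or pure, then $V_h=V_g$. In particular, no simple approximator
and no blind approximator strictly improves $g$.
\end{stmt}

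\begin{proof}
After an increasing affine change of $f$, we may assume $f=p$. Each blind cell
then has $\theta=\alpha$, so $V_g(r)+W_g(r)=r$. Put
\[
Z=(V_h-V_g)+(W_h-W_g)\ge0,\qquad\text{so that}\qquad Z'=v_h-a_h .
\]
The blind cells of $h$ contribute nothing to $\int v_hZ'$. Let $P$ be the union
of the pure cells. Its complement is a union of blind cells, so
$E[f\one_A\one_P]=E[fp\one_P]=E[f^2\one_P]$. A pure cell satisfies
$\mu(C)\theta(C)\alpha(C)=E[f\one_A\one_C]$. Therefore, by Jensen's inequality,
\[
\int v_hZ'=\sum_{C\text{ pure}}\mu(C)\theta(C)^2-E[f^2\one_P]\le0 .
\]
By \rf{parts}, $Z$ must vanish at every point where $v_h$ strictly drops. So
$V_h=V_g$ at these points, as well as at $0$ and $1$. Between consecutive such
points $V_h$ is linear and $V_g$ is concave, which gives $V_h\le V_g$ and hence
equality. Finally, a cell of a simple approximator is pure if it fixes the
group, and is blind otherwise.
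\end{proof}

\section{Further Related Work}

The model, the operation $\chi$ and the two theorems whose limits we study are
due to Kleinberg and Mullainathan \cite{KM}. They also observed by example
that the true ranking need not improve a simple function. Agarwal \cite{Ag}
proves related improvability results for simple classifiers. We know of no
earlier lower bound on the incentive that remains after an improvement.

The closest antecedent of \rf{conseq}(ii) comes from educational testing.
Working with linear regression, Thorndike \cite{Th} and Darlington \cite{Da}
observed that an imperfect test that is unbiased within groups selects a
smaller share of the lower-scoring group than the criterion itself would; see
also \cite{HS}. Our statement can be read as a version of their observation
for arbitrary scores, which may be built differently for the two groups. It
assumes only the likelihood-ratio condition.

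Calibration within groups is also known to conflict with balanced errors
\cite{Ch,KMR}. Elzayn and Goldin \cite{EG} recently quantified this conflict by
an identity relating miscalibration, imbalance and prediction error. When
cells have distinct values, our markdown is their aggregate miscalibration
$\delta_C$. For non-binary outcomes they derive an impossibility from a
monotonicity condition like \rf{disad}, together with a Lipschitz assumption on
the expected score given the outcome. These results concern the errors of a
single score. Ours compares two scores through the composition of the sets
they admit, and assumes neither balance nor regularity of the score.

The effects of withholding information have been studied in a Gaussian model
of admissions by Garg, Li and Monachou \cite{GLM}, and as a problem of
information design over group error rates by Liang, Lu, Mu and Okumura
\cite{LLMO}. The idea that a group-blind rule can gain diversity by being less
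accurate, which appears here as $W_g\ge W_{g^\circ}$, is central to Chan and
Eyster \cite{CE}.

Our analytic tools are standard. The use of conjugate functions in \rf{key} is
the usual dual certificate for a monotone matching. The pointwise estimate in
\rf{ratio} bounds the asymmetry of a Bregman divergence, a quantity studied in
convex optimization \cite{BBT}, and we claim no novelty for that estimate
itself.

\section{Conclusion}

A simple group-blind function can always be improved in efficiency and equity,
but every improvement keeps a definite fraction of its incentive to
discriminate. A decision-maker who acts on that incentive ends up, at some
admission rate, less equitable than the simple function was. The equity
guarantee of an improvement therefore depends on how its scores are used, and
no choice of truthful score removes that dependence.

Several questions remain. We have found the least markdown exactly only for
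aligned approximators. Statement \rf{iff} identifies the weakest disadvantage
condition for graded and group-agnostic approximators, but not for the smaller
class of simple ones. It would also be useful to know how much of the
incentive must remain when the admission rate is known to lie in a given
interval.

\begin{thebibliography}{99}

\bibitem{AS} A. Agan and S. Starr. Ban the box, criminal records, and racial
discrimination: A field experiment. \emph{Quarterly Journal of Economics},
133(1):191--235, 2018.

\bibitem{Ag} S. Agarwal. Trade-offs between fairness and interpretability in
machine learning. In \emph{IJCAI Workshop on AI for Social Good}, 2021.

\bibitem{BBT} H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond
Lipschitz gradient continuity: First-order methods revisited and
applications. \emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem{CE} J. Chan and E. Eyster. Does banning affirmative action lower
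college student quality? \emph{American Economic Review}, 93(3):858--872, 2003.

\bibitem{Ch} A. Chouldechova. Fair prediction with disparate impact: A study
of bias in recidivism prediction instruments. \emph{Big Data},
5(2):153--163, 2017.

\bibitem{Da} R. Darlington. Another look at ``cultural fairness.''
\emph{Journal of Educational Measurement}, 8(2):71--82, 1971.

\bibitem{EG} H. Elzayn and J. Goldin. An accounting identity for algorithmic
fairness. arXiv:2601.20217, 2026.

\bibitem{GLM} N. Garg, H. Li, and F. Monachou. Dropping standardized testing
for admissions trades off information and access. arXiv:2010.04396, 2020.

\bibitem{HS} J. Hunter and F. Schmidt. Critical analysis of the statistical
and ethical implications of various definitions of test bias.
\emph{Psychological Bulletin}, 83(6):1053--1071, 1976.

\bibitem{KM} J. Kleinberg and S. Mullainathan. Simplicity creates inequity:
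Implications for fairness, stereotypes, and interpretability. In \emph{ACM
Conference on Economics and Computation}, 2019. Full version:
arXiv:1809.04578.

\bibitem{KMR} J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent
trade-offs in the fair determination of risk scores. In \emph{Innovations in
Theoretical Computer Science}, 2017.

\bibitem{LLMO} A. Liang, J. Lu, X. Mu, and K. Okumura. Algorithm design: A
fairness-accuracy frontier. arXiv:2112.09975, version of May 2024.

\bibitem{Th} R. Thorndike. Concepts of culture-fairness. \emph{Journal of
Educational Measurement}, 8(2):63--70, 1971.

\end{thebibliography}

\end{document}
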